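# Optimal and Efficient Learning from Hindsight Instructions with General Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that learns to follow instructions without rewards or demonstrations, from a teacher who only describes what the agent did. The existing analysis of this setting needs a low-rank teacher, known response features and a search over all responses. It is also vacuous when individual instructions have small probability. We remove these restrictions under a condition that we call *hindsight coverage*, whose coefficient $C$ can be exponentially smaller than the coverage coefficient for reward feedback. For arbitrary model classes of total log-size $\beta$, our algorithm LOMEX has regret $\tilde O(\sqrt{CT\beta})$, and we prove a lower bound that matches up to logarithms. The guarantee holds simultaneously for raw, normalized and smoothed logarithmic rewards. LOMEX uses $O(\log T)$ ordinary maximum likelihood fits and polynomially many calls to the fitted models, with no dependence on the size of the response space. It explores by locally simulating a greedy matching between instructions and responses.

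## 1 Introduction

Describing a behavior is usually much easier than demonstrating one. Hindsight labeling exploits this by having a teacher supply an instruction that fits the agent's response, whether or not the response was the one requested (Fried et al., 2018; Nguyen et al., 2021). In applications, responses are trajectories, instructions are sentences, and the models relating them are neural networks.

Misra, Pacchiano, and Schapire (2024) formalized this problem as Learning from Hindsight Instruction (LHI). They showed that worst-case regret grows with the number of responses, and they obtained $\sqrt T$ regret for low-rank teachers with known response features. The main problem they left open is to find algorithms that work with more general function approximation and are also computationally efficient. They specifically point to unknown features and exponentially large response spaces.

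We solve this problem for agents that have a base policy $\mu$, which generates plausible responses without reading the instruction. With reward feedback, the cost of competing with a policy $\pi$ is governed by the ratio $\pi(y\mid x)/\mu(y)$. This ratio is enormous, because an agent that ignores an instruction almost never obeys it. We show that with hindsight feedback the relevant quantity is

$$
C=\max_{x,y}\ \frac{\pi(y\mid x)}{\mu(y)}\cdot\frac{D(x)}{P(x\mid y)},
$$

where $D$ is the instruction distribution and $P$ is the teacher. The second factor is small when $x$ is much more likely as a description of $y$ than it is a priori. Each bit of such specificity halves the ratio.

We first prove that regret of order $\sqrt{CT\beta}$ is unavoidable, up to a logarithm. On the same instances, an agent that sees exact rewards instead of descriptions needs exponentially many rounds. We then attain the optimal rate efficiently, with no structural assumption on the teacher.

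The main difficulty is exploration. The teacher will almost never repeat the current instruction $x$. The agent learns about $P(x\mid y)$ from *all* rounds in which it plays $y$, so it should explore $y$ under the instructions for which doing so costs least. Choosing those instructions is a matching problem on an exponentially large graph. We show that a short recursion, alternating between a speaker model and a follower model, samples the one edge of the matching that the agent needs.

Efficiency here is relative to maximum likelihood training, and the efficient algorithm needs realizable models of the teacher, its Bayes inverse and the instructions. Section 6 discusses earlier work and the techniques we borrow.

## 2 Preliminary and Overview

**Notation.** The spaces $\mathcal S,\mathcal X,\mathcal Y$ of contexts, instructions and responses are finite and arbitrarily large. For nonnegative vectors, let $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. For numbers $p,p'\ge0$, define the *shortfall* $d(p,p')=(1-p'/p)_+$, with $d(0,p')=0$. All distributions and policies may depend on the context, which we usually suppress. We assume $T\ge2$.

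**The Interaction.** We use the LHI protocol of Misra et al. (2024).

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The world reveals a context $s_t$ and an instruction $x_t\sim D_t(\cdot\mid s_t)$.
> 2. The agent chooses $y_t\in\mathcal Y$.
> 3. The agent observes a description $x'_t\sim P(\cdot\mid y_t,s_t)$.

Both $s_t$ and $D_t$ may depend on the past. The world is *stochastic* if the contexts are i.i.d. and $D_t=D$ for all $t$. Neither $P$ nor $D_t$ is known.

**Measuring Regret.** Misra et al. use the hidden reward $P(x_t\mid y_t,s_t)$. If every instruction has probability at most $2^{-100}$, every agent has negligible regret for this reward. We therefore ask for more. A *utility* is a nondecreasing concave function $u:[0,1]\to[0,1]$, which may depend on $(s,x)$ and is unknown to the agent. Define

$$
\mathrm{Reg}_u(T,\pi)=\sum_{t=1}^T\Big(\mathbb E_{y\sim\pi(\cdot\mid x_t)}\,u\big(P(x_t\mid y)\big)-u\big(P(x_t\mid y_t)\big)\Big).
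$$

Let $\pi^\star$ choose a maximizer of $P(x\mid y)$ over $y$. Three utilities are of particular interest.

- The choice $u(p)=p$, with $\pi=\pi^\star$, gives the original regret $\mathrm{Reg}(T)$.
- The choice $u(p)=\min\{1,p/\max_yP(x\mid y)\}$ gives the best response a reward of one, however unlikely the wording of $x$.
- The choice $u(p)=\ln(1+e^\ell p)/\ln(1+e^\ell)$, for $\ell\ge0$, controls regret for the reward $\ln(p+e^{-\ell})$ at the cost of a factor $\ell+1$.

**Hindsight Coverage.** Fix a known base policy $\mu(y\mid s)$. A policy $\pi$ is *$C$-covered* if, in every round,

$$
D_t(x)\,\pi(y\mid x)\le C\,\mu(y)\,P(x\mid y)\qquad\text{for all }x,y. \tag{1}
$$

For example, suppose a user draws an intended response from a distribution bounded by $C\mu$ and describes it through $P$. The conditional law of the intent given the instruction is then $C$-covered. Competing with it means fitting the instructions as well as the user's own unseen intents do.

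As a second example, suppose $\mu$ and $D$ are uniform and a deterministic teacher assigns each instruction to exactly $K$ responses. Then $\pi^\star$ is $K$-covered, however large $\mathcal Y$ is.

## 3 Lower Bounds under Hindsight Coverage

We begin with the best rate one can hope for, and a comparison with reward feedback.

**Theorem 1.** *For all integers $K,M,T\ge2$ and $S\ge1$, there is a family of $MK^S$ stochastic worlds with $|\mathcal Y|=KM$, known uniform $D$ and uniform $\mu$, in which $\pi^\star$ is $K$-covered and the following hold.*

*(a) Every algorithm has $\mathbb E\,\mathrm{Reg}(T)\ge\frac1{64}\min\{T,\sqrt{KST}\}$ in some world of the family.*

*(b) Every algorithm that observes the exact reward $P(x_t\mid y_t,s_t)$ in place of $x'_t$ has $\mathbb E\,\mathrm{Reg}(T)\ge\frac18\min\{T,M\}$ in some world of the family.*

The proof is in Appendix A. Take $M=K^S$, so that the class $\mathcal P$ of teachers has $\ln|\mathcal P|=2S\ln K$. For $T\ge KS$, part (a) is a lower bound of order $\sqrt{CT\ln|\mathcal P|/\ln C}$ with $C=K$. Part (b) says that reward feedback suffers linear regret for $K^S$ rounds. These teachers have rank at least $M$, so the low-rank guarantee is vacuous for just as long.

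## 4 Provable Learning with General Models

**Three Models.** Drawing $y\sim\mu$ and asking for a description produces a pair with law

$$
\mu(y)P(x\mid y)=\nu(x)\,q(y\mid x).
$$

This defines the description marginal $\nu$ and the *follower* $q$. The agent fits models of $P$, $q$ and $D$ from finite classes $\mathcal P$, $\mathcal Q$ and $\mathcal D$. A *model call* draws one sample from $\mu$ or a fitted model, or evaluates one of its probabilities. Autoregressive models support both operations.

**LOMEX Algorithm.** Our algorithm is called **LO**cal **M**atching **EX**ploration. It takes $T$, a coverage level $C\ge1$ and an integer $\Lambda\ge1$ that sets its sampling budget. Put

$$
\kappa=\lceil16C\ln T\rceil,\qquad N=\Lambda\kappa,\qquad L=\lceil\log_2T\rceil+1.
$$

In each round it has pool models $(\bar P,\bar q,\bar D)$, current models $(\hat P,\hat D)$ and an exploration parameter $\epsilon$. The construction below takes place within the current context.

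**Candidate Pools.** Define the sub-probability distribution

$$
\sigma(y\mid x)=\min\Big\{\bar q(y\mid x),\ \frac{\mu(y)\bar P(x\mid y)}{\Lambda\bar D(x)}\Big\}, \tag{2}
$$

where the second term is $+\infty$ if $\bar D(x)=0$. Give the remaining mass to a blank symbol $\bot$. We sample from $\sigma$ by drawing from $\bar q$ and keeping the result with probability $\sigma/\bar q$. By convention, $P'(x\mid\bot)=0$ for every teacher model $P'$.

A *task* $v=(x,z_1,\dots,z_N)$ consists of an instruction and a *pool* of $N$ independent draws from $\sigma(\cdot\mid x)$. The estimated gap of a pool entry $z$ is

$$
\hat g(v,z)=d\big(\max_i\hat P(x\mid z_i),\ \hat P(x\mid z)\big).
$$

**Exploration as Matching.** Let $\tilde D=\min\{\bar D,\hat D\}$. At each *level* $j\in\{0,\dots,L-1\}$ we form a bipartite graph on the tasks and responses of positive weight, where

$$
w(v)=\tilde D(x)\prod_{i=1}^N\sigma(z_i\mid x),\qquad w(y)=2^{-j}\mu(y).
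$$

A response $y$ in the pool of $v$ is *eligible* for $v$ if $\hat g(v,y)\le2^j\epsilon$. Higher levels thus allow costlier exploration but give each response less capacity. Vertices make random *proposals* as follows.

- A task has rate $R(v)$ equal to its number of nonblank slots. It picks one of them uniformly and proposes that response if it is eligible.
- A response has rate $R(y)=2^j\kappa$. It draws $x\sim\bar P(\cdot\mid y)$ and continues with probability $\Lambda\tilde D(x)\sigma(y\mid x)/(\mu(y)\bar P(x\mid y))$, which is at most one by (2). It then puts $y$ in a uniformly chosen slot, fills the other slots from $\sigma(\cdot\mid x)$, and proposes the resulting task if $y$ is eligible for it.

In all other cases the proposal fails. Failed proposals are included in all our counts.

> **Algorithm 1: Match$(v,\tau)$**, for a vertex $v$ on either side.
> 1. Generate, in increasing order, the arrivals $r\in[0,\tau]$ of a Poisson process of rate $R(v)$.
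> 2. At each arrival $r$, make a proposal. If it yields $v'$ and an independent call Match$(v',r)$ returns FREE, stop and return $v'$.
> 3. If the arrivals run out, return FREE.

> **Algorithm 2: Respond$(x)$.**
> 1. Draw a pool for $x$ to form a task $v$, and draw a uniform level $j$.
> 2. With probability $\tilde D(x)/\hat D(x)$, where $0/0=0$, run Match$(v,1)$ at level $j$. Abort if the whole recursion needs more than $B=\lceil\kappa^2/\epsilon^2\rceil$ proposals.
> 3. If Match returned a response, play it. Otherwise play a pool entry maximizing $\hat P(x\mid\cdot)$, replacing $\bot$ by a draw from $\mu$.

> **Algorithm 3: LOMEX.**
> 1. Set $\beta=2\ln(3LT|\mathcal P||\mathcal Q||\mathcal D|)$. Epoch $m\ge0$ lasts $n_m=2^m\lceil\sqrt{\kappa\beta T}\rceil$ rounds. Stop after round $T$.
> 2. In epoch $0$, play $y_t\sim\mu$. By maximum likelihood, fit $\bar P$ to predict $x'_t$ from $(y_t,s_t)$, fit $\bar q$ to predict $y_t$ from $(x'_t,s_t)$, and fit $\bar D$ to predict $x_t$ from $s_t$. These models stay fixed.
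> 3. In epoch $m\ge1$, use Respond with $\epsilon_m=\sqrt{\kappa\beta/n_{m-1}}$ and the maximum likelihood models $\hat P_m,\hat D_m$ fitted on epoch $m-1$. In particular, $\hat P_1=\bar P$ and $\hat D_1=\bar D$.

**Computational Efficiency.** The graph is never constructed, and nothing is summed or optimized over $\mathcal X$ or $\mathcal Y$. Each proposal costs $O(N)$ model calls. We will show that a round needs only $O(\kappa)$ proposals on average.

One can always take $\mathcal Q$ to be the Bayes inverses of the models in $\mathcal P$. The substance of the follower assumption is therefore that followers can be fitted, sampled and evaluated. Some such assumption is necessary if one-way permutations exist. For a known teacher $x=F(y)$ with $F$ a permutation and $\mu,D$ uniform, $\pi^\star$ is $1$-covered. Yet an agent with regret at most $T/2$ inverts $F$ in a uniformly chosen round with probability at least $1/2$.

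## 5 Theoretical Analysis

**Assumption 1 (Teacher realizability).** $P\in\mathcal P$.

**Assumption 2 (Follower and instruction realizability).** $q\in\mathcal Q$ and $D\in\mathcal D$.

Our bound applies to every policy and degrades with its uncovered mass

$$
U_t(\pi)=\sum_{x,y}\big(D_t(x)\pi(y\mid x)-C\mu(y)P(x\mid y)\big)_++\Pr_{x\sim D_t}\big[\nu(x)>\Lambda D_t(x)\big].
$$

The first term vanishes if $\pi$ is $C$-covered. The second is always at most $1/\Lambda$.

**Theorem 2 (Regret bound of LOMEX).** *In a stochastic world satisfying Assumptions 1 and 2, for every policy $\pi$ and every utility $u$,*

$$
\mathbb E\,\mathrm{Reg}_u(T,\pi)\le O\Big(\sqrt{CT\ln(T|\mathcal P||\mathcal Q||\mathcal D|)\,\ln^3T}\Big)+\mathbb E\sum_{t=1}^TU_t(\pi).
$$

*LOMEX solves $O(\log T)$ maximum likelihood problems and makes an expected $O(\Lambda C^2\ln^2T)$ model calls per round.*

With $\Lambda=\lceil\sqrt T\rceil$, the last term is at most $\sqrt T$ for every $C$-covered policy, and the bound matches Theorem 1 up to logarithms. If $\nu\le O(1)\cdot D$, a constant $\Lambda$ suffices. Low-rank teachers $f(x)^\top g(y,s)$ with *both* $f\in\mathcal F$ and $g\in\mathcal G$ unknown are a special case, with $|\mathcal P|\le|\mathcal F||\mathcal G|$.

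The same sampler handles adaptive worlds. An *online estimator with error $\beta$* outputs a conditional distribution before each observation it receives, and its expected total squared Hellinger error on those observations is at most $\beta$. For a realizable finite class, the Bayes mixture has $\beta$ equal to the log-size of the class (Lemma 6). Instruction models may now depend on the history.

**Theorem 3 (Adaptive worlds).** *Given online estimators for $P$, $q$ and $(D_t)$ with error $\beta\ge1$, there is an algorithm such that, for every $\pi$ and $u$,*

$$
\mathbb E\,\mathrm{Reg}_u(T,\pi)\le O\big(\sqrt{CT\beta\ln^3T}\big)+\mathbb E\sum_{t=1}^TU_t(\pi).
$$

*It makes an expected $O(T\Lambda C^2\ln^2T)$ model calls in total.*

For a uniform base policy and the comparator $\pi^\star$, Assumption 2 and the logarithmic factors are needed only for computation.

**Theorem 4 (Teacher realizability alone).** *Suppose Assumption 1 holds, $\mu$ is uniform and $\pi^\star$ is $C$-covered. In an arbitrary adaptive world, an exponential weights algorithm achieves $\mathbb E\,\mathrm{Reg}_u(T,\pi^\star)\le4\sqrt{CT\ln|\mathcal P|}$ for every $u$.*

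Theorems 2 and 3 rest on three lemmas, proved in Appendix B. Fix a context, its instruction law $D$ and arbitrary models. Their errors are

$$
\bar\alpha=H^2(\mu P,\mu\bar P)+H^2(\nu q,\nu\bar q)+H^2(D,\bar D),\qquad\hat\alpha=H^2(D,\hat D).
$$

A *selector* $a$ is a possibly randomized rule that picks a pool entry from each task. Let $a^\star$ and $\hat a$ maximize $P(x\mid\cdot)$ and $\hat P(x\mid\cdot)$, and let $a^{\rm play}$ be the selector used by Respond. Unmarked expectations below are over $x\sim D$, its pool and the selector.

**Lemma 1 (The pool suffices).** *For every $\pi$ and $u$,*

$$
\mathbb E\,\mathbb E_{y\sim\pi(\cdot\mid x)}u(P(x\mid y))-\mathbb E\,u(P(x\mid a^\star))\le U(\pi)+4C\bar\alpha+1/T.
$$

This bound is linear in the *squared* Hellinger error, which is why a warm-up of about $\sqrt T$ rounds is enough.

**Lemma 2 (Local matching).** *Fix a level and run Match without aborting. Let $f(v)$ be the probability that Match$(v,1)$ returns FREE.*

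*(a) The quantity $w(v)\Pr[\mathrm{Match}(v,1)=v']$ is symmetric in $v,v'$.*

*(b) If $y$ is eligible for the task $v$, then $f(v)\le e^{-f(y)}$.*

*(c) If $\psi(v)$ is the expected total number of proposals in Match$(v,1)$, then $\sum_vw(v)\psi(v)\le2\kappa$.*

Part (a) says that the recursion samples from a fractional matching, and part (b) says that this matching is approximately maximal. Part (c) follows from a conservation law.

To state the consequence for learning, let $P'$ be any teacher model and define

$$
\mathrm{err}_{P'}(x,y)=d\big(P(x\mid y),P'(x\mid y)\big)+d\big(P'(x\mid y),P(x\mid y)\big),
$$

$$
G(a)=\mathbb E\,d\big(P(x\mid a^\star),P(x\mid a)\big),\qquad\hat G(a)=\mathbb E\,\hat g(v,a),\qquad\mathrm{Err}_{P'}(a)=\mathbb E\,\mathrm{err}_{P'}(x,a).
$$

Write $h_{P'}(y)=H^2(P(\cdot\mid y),P'(\cdot\mid y))$. Let $I(P')$ be the mean of $h_{P'}(y)$ over the response played by Respond.

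**Lemma 3 (Exploration).** *There is a universal constant $c_0$ such that the following hold for $1/T\le\epsilon\le1$.*

*(a) $\hat G(a^{\rm play})\le2\epsilon+2\hat\alpha$.*

*(b) For every selector $a$ and every teacher model $P'$,*

$$
\mathrm{Err}_{P'}(a)\le\frac{\hat G(a)}{16}+c_0\Big(L\epsilon+\kappa\bar\alpha+\frac{\kappa L}{\epsilon}\big(\hat\alpha+I(P')\big)\Big).
$$

*(c) Respond makes at most $4\kappa+2B\hat\alpha$ proposals in expectation.*

By Lemma 1 and Lemma 5(a), the expected regret of a round played by Respond is at most

$$
U(\pi)+4C\bar\alpha+1/T+G(a^{\rm play}). \tag{3}
$$

Maximum likelihood makes $\hat\alpha$ and $I(\hat P_{m+1})$ at most $\epsilon_m^2/\kappa$. Lemma 3(b) then shows that the next model has small *relative* error on every selector that currently looks good. Induction over epochs gives $G(a^{\rm play})=O(L\epsilon_m)$, and summing (3) yields Theorem 2.

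## 6 Related Work

**Hindsight and Language Feedback.** Relabeling is widely used in goal-conditioned learning (Andrychowicz et al., 2017; Ghosh et al., 2021). Fried et al. (2018) rerank a follower's candidates with a speaker, and Nguyen et al. (2021) give an asymptotic analysis of learning from descriptions. Misra et al. (2024) suggest a learned proposal distribution for large response spaces, without a guarantee. Their low-rank bound needs no coverage, so our results do not subsume it. Xu et al. (2026) bound regret under general language feedback through a transfer eluder dimension, using optimization over a confidence set. They also give exponential separations from reward feedback in their model.

**Contextual Bandits.** The indicator $\mathbf 1\{x'_t=x_t\}$ is an unbiased sample of the raw reward. Bandit reductions therefore give raw regret $\tilde O(\sqrt{|\mathcal Y|T\ln|\mathcal P|})$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Smoothed versions replace $|\mathcal Y|$ by $\max\pi/\mu$ (Zhu and Mineiro, 2022; Qin and Zhang, 2026). Both factors can be exponentially larger than $C$.

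Our epoch induction follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Lemma 3 supplies analogues of the low-regret and good-coverage properties isolated by Qin and Zhang (2026). Sharing exploration across contexts also appears in cross-learning (Balseiro et al., 2019; Schneider and Zimmert, 2023), where regret still grows with the number of actions. Theorem 4 adapts feel-good Thompson sampling and its decoupling argument (Zhang, 2022; Agarwal and Zhang, 2022).

**Coverage and Sampling.** Huang et al. (2025) analyze best-of-$N$ selection through coverage, and Chen et al. (2025) study the coverage produced by maximum likelihood. Lemma 1 uses ideas of both kinds. Foster et al. (2025) show that, with reward feedback in their sampling model, ordinary coverage lower bounds running time. Hindsight labels let us train a follower, which avoids this cost.

**Local Matching.** Recursive simulation of greedy matching is due to Nguyen and Onak (2008). Yoshida et al. (2009) proved its average-case efficiency, with later analyses by Behnezhad (2021) and Dalirrooyfard et al. (2026). Spencer (1995) studied greedy packing through a branching process. Lemma 2 is a weighted version with independent recursive calls, which we prove directly. Its use for exploration is, to our knowledge, new.

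## 7 Conclusion

Hindsight coverage determines the minimax regret of LHI with general model classes, up to logarithms, and this rate can be attained with maximum likelihood and sampling alone. Our algorithm takes a base policy and a coverage level as inputs, and we have not evaluated it empirically. The main remaining question is whether an efficient algorithm can reach the same rate without modeling the instruction distribution, as Theorem 4 does statistically.

## A Lower Bound Proofs

**Proof of Theorem 1.** We combine $S$ copies of the two-instruction construction of Misra et al. (2024) with a hidden shift. Let $\mathcal S=[S]$, $\mathcal X=\mathbb Z_M\times\{0,1\}$ and $\mathcal Y=\mathbb Z_M\times[K]$. Contexts and instructions are uniform. Set $\gamma=\frac18\min\{1,\sqrt{KS/T}\}$.

A world is indexed by $b\in\mathbb Z_M$ and $\theta\in[K]^S$. On response $(i,k)$ in context $s$, the teacher outputs $i+b$ together with a bit of mean $\frac12+\gamma\mathbf 1\{k=\theta_s\}$. Every instruction has best reward at least $1/2$. Since $D(x)=1/(2M)$ and $\mu(y)=1/(KM)$, the policy $\pi^\star$ is $K$-covered.

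*(a)* Fix $b=0$ and draw $\theta$ uniformly. Fix a context $s$ and the other coordinates of $\theta$. Let $\mathbb P_k$ be the law of the interaction when $\theta_s=k$, and let $\mathbb P_0$ be its law when all the teacher's bits in context $s$ are fair. Let $T_k$ count the rounds with context $s$ whose response has second coordinate $k$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=-\tfrac12\ln(1-4\gamma^2)\,\mathbb E_0T_k\le4\gamma^2\,\mathbb E_0T_k.
$$

Since $\sum_k\mathbb E_0T_k=T/S$, Pinsker's and Jensen's inequalities give

$$
\frac1K\sum_k\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le\gamma\sqrt{\frac{2T}{KS}}\le\frac14.
$$

Condition on round $t$ having context $s$ and instruction bit $1$, an event independent of the past. Averaged over $\theta_s$, the agent chooses second coordinate $\theta_s$ with probability at most $1/K+1/4\le3/4$. Any other choice costs at least $\gamma$. The instruction bit is $1$ with probability $1/2$, so the average regret is at least $\gamma T/8$.

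*(b)* Fix $\theta$ and draw $b$ uniformly. A response $(i,k)$ to an instruction with first coordinate $i'$ has reward zero unless $b=i'-i$. Fix the contexts, the instructions and the agent's randomness, and consider the run in which all observed rewards are zero. Its first $t$ rounds test at most $t$ values of $b$. The true reward in round $t$ is therefore zero with probability at least $1-t/M$. With $n=\min\{T,M\}$, the average regret is at least

$$
\frac12\sum_{t=1}^n\Big(1-\frac tM\Big)\ge\frac n2\cdot\frac{M-1}{2M}\ge\frac n8.\qquad\blacksquare
$$

## B Regret Bounds under Hindsight Coverage

### B.1 Quality of the Pool

**Proof of Lemma 1.** Let $\pi'=\min\{\pi,16C\Lambda\sigma\}$ on $\mathcal Y$. Suppose a pair $(x,y)$ satisfies

$$
\nu\le\Lambda D,\qquad\bar D\le4D,\qquad P\le4\bar P,\qquad q\le4\bar q.
$$

Then (2) gives $\Lambda D\sigma\ge\min\{\nu q/4,\ \mu P/16\}=\mu P/16$. Hence $D(\pi-\pi')\le(D\pi-C\mu P)_+$ on this pair.

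We now account for the other pairs. Instructions violating the first condition contribute at most the second term of $U(\pi)$. Those violating the second have $D$-mass at most $H^2(D,\bar D)$ by Lemma 4(b). On pairs violating the third or fourth, we use $D\pi\le(D\pi-C\mu P)_++C\mu P$. By Lemma 4(b), these pairs have $\mu P$-mass at most $4H^2(\mu P,\mu\bar P)+4H^2(\nu q,\nu\bar q)$. Altogether,

$$
\sum_{x,y}D(x)\big(\pi(y\mid x)-\pi'(y\mid x)\big)\le U(\pi)+4C\bar\alpha. \tag{4}
$$

Fix $x$ and $Z\subseteq\mathcal Y$, and let $p=\pi'(Z\mid x)\in[0,1]$. Then $N\sigma(Z\mid x)\ge p\ln T$. The pool therefore meets $Z$ with probability at least $1-T^{-p}\ge p-1/T$, where the last step uses concavity in $p$. Apply this to $Z=\{y:u(P(x\mid y))>\lambda\}$ and integrate over $\lambda\in[0,1]$ to get

$$
\mathbb E\big[u(P(x\mid a^\star))\,\big|\,x\big]\ge\sum_y\pi'(y\mid x)\,u(P(x\mid y))-1/T.
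$$

Averaging over $x$ and using (4) proves the lemma. ∎

### B.2 The Matching Recursion

**Proof of Lemma 2.** For any two vertices, define

$$
k(v,v')=w(v)R(v)\Pr[\text{a proposal from }v\text{ yields }v'].
$$

We first show that $k$ is symmetric. Let $y$ be eligible for a task $v$ and occupy $n$ of its slots. Then $k(v,y)=n\,w(v)$. In the other direction,

$$
k(y,v)=\kappa\mu(y)\cdot\bar P(x\mid y)\cdot\frac{\Lambda\tilde D(x)\sigma(y\mid x)}{\mu(y)\bar P(x\mid y)}\cdot\frac1N\sum_{i:z_i=y}\prod_{l\ne i}\sigma(z_l\mid x)=n\,w(v).
$$

All other values of $k$ are zero. Next, (2) implies

$$
N\tilde D(x)\sigma(y\mid x)\le N\bar D(x)\sigma(y\mid x)\le\kappa\,\mu(y)\bar P(x\mid y). \tag{5}
$$

Summing (5) over $x$ and $y$ shows that the tasks contribute at most $\kappa$ to $\sum_vw(v)R(v)$. The responses contribute exactly $\kappa$.

Let $f_\tau(v)$ and $\psi_\tau(v)$ be the probability of FREE and the expected number of proposals for Match$(v,\tau)$. Times decrease along the recursion, so the expected number of proposals at depth $i$ is at most $(\tau\max_vR(v))^i/i!$. Thus the recursion terminates almost surely and $\psi_\tau$ is bounded for $\tau\le1$.

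Mark each arrival at $v$ with its proposal and the execution of its recursive call. Given the arrival times, the marks are independent. Successful arrivals with partner $v'$ therefore form a Poisson process of intensity $k(v,v')f_r(v')/w(v)$ at time $r$. It follows that

$$
f_\tau(v)=\exp\Big(-\int_0^\tau\sum_{v'}\frac{k(v,v')}{w(v)}f_r(v')\,dr\Big), \tag{6}
$$

$$
w(v)\Pr[\mathrm{Match}(v,1)=v']=k(v,v')\int_0^1f_r(v)f_r(v')\,dr.
$$

The second identity proves (a). Part (b) follows from (6), because $k(v,y)\ge w(v)$ and $f_r(y)\ge f_1(y)$.

For (c), an arrival at time $r$ is processed exactly when no earlier arrival has succeeded. This event is independent of the arrival's own mark, so

$$
\psi_\tau(v)=\int_0^\tau f_r(v)\xi_r(v)\,dr,\qquad\text{where }\ \xi_r(v)=R(v)+\sum_{v'}\frac{k(v,v')}{w(v)}\psi_r(v').
$$

These integral equations show that $f$, $\psi$ and $\xi$ are continuously differentiable in time. Differentiating gives

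$$
\frac{\mathrm d}{\mathrm dr}\sum_vw(v)f_r(v)\xi_r(v)=\sum_{v,v'}k(v,v')f_r(v)f_r(v')\big(\xi_r(v')-\xi_r(v)\big)=0,
$$

by the symmetry of $k$. At $r=0$ the conserved sum equals $\sum_vw(v)R(v)\le2\kappa$. Integrating it over $[0,1]$ proves (c). ∎

### B.3 From Matching to Exploration

**Proof of Lemma 3.** Consider first the experiment in which $x\sim\hat D$. In it, Match is started at task $v$ with probability $w(v)$.

*(a)* By Lemma 2(a), the total weight matched at level $j$ is at most $\sum_yw(y)=2^{-j}$. Each matched response has estimated gap at most $2^j\epsilon$, and every other selection has estimated gap zero. The mean estimated gap under $\hat D$ is thus at most $\epsilon$. Lemma 4(a) transfers this bound to $D$.

*(c)* By Lemma 2(c), the mean number of proposals under $\hat D$ is at most $2\kappa$. Apply Lemma 4(a) to the conditional mean of the truncated count given $x$, divided by $B$.

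*(b)* Write $\mathbb E_w$ and $\Pr_w$ for integration against the task weights, which have total mass at most one, and against the selector's randomness. Abbreviate $\mathrm{err}_{P'}$ and $h_{P'}$ to $\mathrm{err}$ and $h$.

*Step 1: maximality.* Call a response *full* at level $j$ if $f(y)\le1/2$ at that level. Let $j(y)$ be the first level at which $y$ is full, or $\infty$ if there is none. Set $j(\bot)=0$.

A task with an eligible response that is not full is matched with probability at least $1-e^{-1/2}\ge1/3$, by Lemma 2(b). The matched weight is at most $2^{-j}$, so such tasks have total weight at most $3\cdot2^{-j}$. Hence, for every selector,

$$
\Pr_w[j(a)>j]\le\Pr_w[\hat g(v,a)>2^j\epsilon]+3\cdot2^{-j}.
$$

At $j=L-1$ we have $2^j\epsilon\ge1$, which gives $\Pr_w[j(a)=\infty]\le3\epsilon$. Multiplying the display by $2^j$ and summing over $j\le L-2$ gives

$$
\mathbb E_w\big[2^{j(a)}\mathbf 1\{j(a)<\infty\}\big]\le3L+\frac2\epsilon\,\mathbb E_w\hat g(v,a). \tag{7}
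$$

Here we used $2^i=1+\sum_{j<i}2^j$ and $\sum_{j\ge0:\,2^j<z}2^j\le2z$.

*Step 2: information.* Let $\omega(y)$ be the probability that Match is run and returns $y$, when $x\sim\hat D$ and there is no abort. Lemma 2(a), applied at level $j(y)$, gives

$$
\omega(y)\ge\frac{2^{-j(y)}\mu(y)}{2L}. \tag{8}
$$

By Markov's inequality, the probability of an abort under $\hat D$ is at most $2\kappa/B\le2\epsilon^2/\kappa$. Since $0\le h\le2$, Lemma 4(a) gives

$$
\sum_y\omega(y)h(y)\le2I(P')+4\hat\alpha+4\epsilon^2/\kappa. \tag{9}
$$

*Step 3: relative error.* A selected response must occupy one of the $N$ slots. By (5), the weight of any pair $(x,a)=(x,y)$ is therefore at most $\kappa\mu(y)\bar P(x\mid y)$.

Call a pair *bad* if $\bar P(x\mid y)>4P(x\mid y)$. By Lemma 4(b), bad pairs have total weight at most $4\kappa\bar\alpha$. Blank entries have zero error. For the remaining pairs, Lemma 5(c) and (8) give

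$$
\mathbb E_w\big[2^{-j(a)}\mathrm{err}(x,a)^2\,\mathbf 1\{\text{not bad}\}\big]\le16\kappa\sum_y2^{-j(y)}\mu(y)h(y)\le32\kappa L\sum_y\omega(y)h(y). \tag{10}
$$

When $j(a)<\infty$, the AM–GM inequality gives $\mathrm{err}\le\frac{\epsilon}{128}2^{j(a)}+\frac{32}{\epsilon}2^{-j(a)}\mathrm{err}^2$. On bad pairs, and when $j(a)=\infty$, we use $\mathrm{err}\le1$ instead. With (7) and (10),

$$
\mathbb E_w\,\mathrm{err}(x,a)\le3\epsilon+4\kappa\bar\alpha+\frac{3L\epsilon}{128}+\frac{\mathbb E_w\hat g(v,a)}{64}+\frac{1024\kappa L}{\epsilon}\sum_y\omega(y)h(y). \tag{11}
$$

Finally, $H^2(D,\tilde D)\le\bar\alpha+\hat\alpha$, because each coordinate of $\tilde D$ equals that of $\bar D$ or $\hat D$. Lemma 4(a) therefore gives

$$
\mathrm{Err}_{P'}(a)\le2\,\mathbb E_w\mathrm{err}(x,a)+2(\bar\alpha+\hat\alpha),\qquad\mathbb E_w\hat g(v,a)\le2\hat G(a)+2(\bar\alpha+\hat\alpha).
$$

Combining these with (9) and (11) proves (b). ∎

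### B.4 Regret Upper Bounds

Lemma 5(b) and the definitions of $a^\star$ and $\hat a$ give, for every selector,

$$
G(a)\le\hat G(a)+\mathrm{Err}_{\hat P}(a^\star)+\mathrm{Err}_{\hat P}(a),\qquad\hat G(a)\le G(a)+\mathrm{Err}_{\hat P}(\hat a)+\mathrm{Err}_{\hat P}(a). \tag{12}
$$

For the first inequality, apply the triangle inequality along $P(x\mid a^\star),\hat P(x\mid a^\star),\hat P(x\mid a),P(x\mid a)$ and use $\hat P(x\mid a^\star)\le\hat P(x\mid\hat a)$. The second is symmetric.

**Proof of Theorem 2.** If $n_0\ge T$, the claim follows from $\mathrm{Reg}_u\le T$. Otherwise $\kappa\beta<T$, and every epoch $m\ge1$ that is reached satisfies $\sqrt{\kappa\beta/T}\le\epsilon_m\le1$.

From now on, average all quantities over the context, and let selectors depend on it. Inequalities (3) and (12) and Lemma 3 are preserved by this averaging. The pool distribution, and hence $G$, is the same in every epoch $m\ge1$. Write $\hat G_m$, $\hat a_m$ and $\mathrm{Err}_m$ for the objects defined by $\hat P_m$.

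Given the past, the data within an epoch are i.i.d. There are at most $3L$ fits. By Lemma 6(a), with probability at least $1-1/T$ every fit on $n$ samples has error at most $\beta/n$. On this event, epoch $m$ satisfies

$$
\kappa\bar\alpha\le3\kappa\beta/n_0\le3\epsilon_m,\qquad\hat\alpha\le\epsilon_m^2/\kappa.
$$

If there is a next epoch, then also $I(\hat P_{m+1})\le\epsilon_m^2/\kappa$. Lemma 3(b) then yields

$$
\mathrm{Err}_{m+1}(a)\le\hat G_m(a)/16+6c_0L\epsilon_m. \tag{13}
$$

Set $\eta_m=\max\{13,12c_0\}L\epsilon_m$. We prove by induction that

$$
\mathrm{Err}_m(a)\le G(a)/4+\eta_m\qquad\text{for every selector }a. \tag{14}
$$

For $m=1$, first draw the instruction from $\bar D$. By (5) and Lemma 5(c), the second moment of $\mathrm{err}_{\bar P}(x,a)$ is then at most $4\kappa\bar\alpha$. Jensen's inequality and Lemma 4(a) give $\mathrm{Err}_1(a)\le4\sqrt{\kappa\bar\alpha}+2\bar\alpha$. This is at most $13\epsilon_1$, since $\kappa\bar\alpha\le3\epsilon_1^2$.

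Suppose (14) holds for $m$. Since $G(a^\star)=0$, the first inequality in (12) gives

$$
G(a)\le\tfrac43\hat G_m(a)+\tfrac83\eta_m. \tag{15}
$$

In particular $G(\hat a_m)\le\frac83\eta_m$, so $\mathrm{Err}_m(\hat a_m)\le\frac53\eta_m$. The second inequality in (12) now gives $\hat G_m(a)\le\frac54G(a)+\frac83\eta_m$. Substituting in (13),

$$
\mathrm{Err}_{m+1}(a)\le\tfrac5{64}G(a)+\tfrac16\eta_m+\tfrac12\eta_m\le\tfrac14G(a)+\eta_{m+1},
$$

because $\eta_{m+1}=\eta_m/\sqrt2$. This completes the induction.

By (15) and Lemma 3(a), $G(a^{\rm play})=O(L\epsilon_m)$ in epoch $m$. This conclusion uses only fits made before that epoch, and failures of those fits add at most one to the total expected regret. Summing (3),

$$
\mathbb E\,\mathrm{Reg}_u(T,\pi)\le n_0+\frac{12C\beta T}{n_0}+2+O\Big(L\sum_mn_m\epsilon_m\Big)+\mathbb E\sum_tU_t(\pi).
$$

The terms $n_m\epsilon_m=2\sqrt{\kappa\beta n_{m-1}}$ grow geometrically, and $n_{m-1}\le T$. Everything except the last term is therefore $O(L\sqrt{\kappa\beta T})$, which is the stated bound.

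When the earlier fits succeed, Lemma 3(c) bounds the expected number of proposals in a round by $8\kappa$. Otherwise there are at most $B=O(\kappa T)$ proposals, and this case has probability at most $1/T$. The initial pool and each proposal cost $O(N)$ model calls, for an expected total of $O(\Lambda\kappa^2)$ per round. ∎

**Proof of Theorem 3.** Set $\epsilon=\sqrt{\kappa\beta/T}$. If $\epsilon>1/2$, always playing $\mu$ meets the bound. Otherwise, run four online estimators, which supply $\bar P$, $\bar q$, $\hat P$ and $\bar D=\hat D$. In each round, independently with probability $\epsilon$, play $\mu$ and update $\bar P$ and $\bar q$. In the other rounds, use Respond and update $\hat P$. Update the instruction estimator in every round.

Evaluate all quantities at the current context and models. The estimation guarantees give

$$
\mathbb E\sum_t\bar\alpha_t\le3\beta/\epsilon,\qquad\mathbb E\sum_t\hat\alpha_t\le\beta,\qquad\mathbb E\sum_tI_t(\hat P_t)\le2\beta.
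$$

Let $\eta_t$ be the term $c_0(\cdots)$ in Lemma 3(b) with $P'=\hat P_t$, and write $\mathrm{Err}$ for $\mathrm{Err}_{\hat P_t}$. Then $\mathrm{Err}(\hat a)\le\eta_t$. The second inequality in (12) gives $\hat G(a^\star)\le2\eta_t+\hat G(a^\star)/16$, and hence $\mathrm{Err}(a^\star)\le2\eta_t$. The first inequality in (12) and Lemma 3 now give

$$
G(a^{\rm play})\le2\hat G(a^{\rm play})+3\eta_t\le4\epsilon+4\hat\alpha_t+3\eta_t.
$$

Sum (3) and add $\epsilon T$ for the rounds played with $\mu$. Apart from the uncovered mass, the result is $O(L\epsilon T+\kappa L\beta/\epsilon)=O(L\sqrt{\kappa\beta T})$. By Lemma 3(c), the expected total number of proposals is at most $4\kappa T+2B\beta\le8\kappa T$. ∎

### B.5 Teacher Realizability Alone

**Proof of Theorem 4.** Let $\eta=\frac12\sqrt{\ln|\mathcal P|/(CT)}$. The claim is trivial unless $0<\eta\le1/4$. Write $P'_{\max}(x)=\max_yP'(x\mid y)$. Coverage of $\pi^\star$ means that $D_t(x)\le CP_{\max}(x)/|\mathcal Y|$.

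Start with weights $W_1\equiv1$ on $\mathcal P$. In round $t$, draw a model with probability proportional to $W_t$, independently of $x_t$, and play its best response to $x_t$. Then update every model by

$$
W_{t+1}(P')=W_t(P')\,P'(x'_t\mid y_t)^{1/4}\,P'_{\max}(x_t)^{\eta}.
$$

The true teacher keeps positive weight almost surely. The potential $\Phi_t=\ln\sum_{P'}W_t(P')/W_t(P)$ is nonnegative and starts at $\ln|\mathcal P|$.

Condition on the past and on $s_t$. Let $P'\propto W_t$ and $x\sim D_t$ be independent, and let $\omega$ be the law of $y_t$. Define

$$
\rho=\frac{P'_{\max}(x)}{P_{\max}(x)},\qquad A_t=\mathbb E(1-\sqrt\rho),\qquad I_t=\sum_y\omega(y)\,\mathbb E\,h_{P'}(y).
$$

Apply Cauchy–Schwarz to the two factors in the update, and then use $\ln z\le z-1$. The square root of the likelihood ratio has conditional mean $1-h_{P'}(y_t)/2$, so

$$
\mathbb E[\Phi_{t+1}-\Phi_t]\le-\tfrac14I_t+\tfrac12\mathbb E[\rho^{2\eta}-1]\le-\tfrac14I_t-2\eta A_t.
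$$

The last step uses $z^{4\eta}\le1+4\eta(z-1)$ at $z=\sqrt\rho$. Summing over rounds,

$$
\mathbb E\sum_t\Big(A_t+\frac{I_t}{8\eta}\Big)\le\frac{\ln|\mathcal P|}{2\eta}. \tag{16}
$$

Let $y'$ be the best response to $x$ under $P'$, and put

$$
\Delta(y)=\frac{\sqrt{P'(x\mid y)}-\sqrt{P(x\mid y)}}{\sqrt{P_{\max}(x)}}.
$$

By Lemma 5(a) and the inequality $1-z\le2(1-\sqrt z)$, the expected regret of the round is at most $2A_t+2\,\mathbb E\Delta(y')$. For each fixed $y$, coverage gives $\mathbb E\Delta(y)^2\le(C/|\mathcal Y|)\,\mathbb E\,h_{P'}(y)$. Two applications of Cauchy–Schwarz give

$$
\mathbb E\Delta(y')\le\sum_y\sqrt{\omega(y)\,\mathbb E\Delta(y)^2}\le\sqrt{CI_t}\le\frac{I_t}{8\eta}+2\eta C.
$$

By (16), the total expected regret is at most $\ln|\mathcal P|/\eta+4\eta CT=4\sqrt{CT\ln|\mathcal P|}$. ∎

## C Useful Lemmas

The following facts are standard or elementary. We include proofs for completeness.

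**Lemma 4.** *Let $p,p'$ be nonnegative vectors.*

*(a) If $0\le\phi_i\le1$, then $\sum_ip_i\phi_i\le2\sum_ip'_i\phi_i+2H^2(p,p')$.*

*(b) If $Z=\{i:p_i>4p'_i\}$, then $p(Z)\le4H^2(p,p')$ and $p'(Z)\le H^2(p,p')$.*

*Proof.* For (a), use $p_i\le2p'_i+2(\sqrt{p_i}-\sqrt{p'_i})^2$. For (b), note that $\sqrt{p_i}-\sqrt{p'_i}>\sqrt{p_i}/2>\sqrt{p'_i}$ on $Z$. ∎

**Lemma 5.** *Let $p,p',p''\in[0,1]$.*

*(a) Every utility satisfies $u(p)-u(p')\le d(p,p')$.*

*(b) The shortfall is nondecreasing in its first argument, and $d(p,p'')\le d(p,p')+d(p',p'')$.*

*(c) The number $z=d(p,p')+d(p',p)$ lies in $[0,1]$ and satisfies $\max\{p,p'\}\,z^2\le4(\sqrt p-\sqrt{p'})^2$.*

*Proof.* (a) For $p'<p$, concavity and $u(0)\ge0$ give $u(p')\ge(p'/p)u(p)$. For $p'\ge p$, use monotonicity.

(b) Monotonicity is immediate, as is the triangle inequality when $p=0$ or $p'=0$. Otherwise, use $\min\{1,p''/p\}\ge\min\{1,p'/p\}\min\{1,p''/p'\}$.

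(c) Unless both numbers vanish, $z=|p-p'|/\max\{p,p'\}$. Now use $(\sqrt p+\sqrt{p'})^2\le4\max\{p,p'\}$. ∎

**Lemma 6.** *Let $\mathcal M$ be a finite class of conditional distributions that contains the truth.*

*(a) On $n$ i.i.d. examples, a maximum likelihood estimate has mean squared Hellinger error at most $\beta/n$, except with probability $|\mathcal M|e^{-\beta/2}$.*

*(b) On adaptively chosen covariates, the Bayes mixture with a uniform prior has expected total squared Hellinger error at most $\ln|\mathcal M|$.*

*Proof.* (a) For a model with mean squared Hellinger error $\alpha$, the square root of its likelihood ratio against the truth has expectation $(1-\alpha/2)^n\le e^{-n\alpha/2}$. Apply Markov's inequality and a union bound over the models with $\alpha>\beta/n$.

(b) On every sequence, the mixture's log loss exceeds that of the truth by at most $\ln|\mathcal M|$. The expected excess is the expected sum of conditional KL divergences, and $H^2\le\mathrm{KL}$. ∎
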